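\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\capa}{\mathrm{cap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\title{Model Agreement Requires Large Models:\\ A Converse to Anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

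\begin{document}
\maketitle

\begin{abstract}
Independent runs of a learning algorithm can be made to agree by enlarging the model. For example, averaging $1/\alpha$ independently trained models brings the expected squared disagreement down to $\alpha$. We prove that this growth in size is unavoidable. Consider any learner, with any amount of data and computation, that has disagreement at most $\alpha$ on every distribution and beats the constant prediction $1/2$ whenever some model of size $n$ is nearly perfect. In sufficiently high dimension, it must use $\Omega(n/\alpha)$ nodes if its models are neural networks, and depth $\Omega(n/\alpha)$ and $2^{\Omega(n/\alpha)}$ leaves if they are regression trees. For a benchmark class of $O(n)$-bit models, it must use $\Omega(n/\alpha)$ bits however its outputs are represented. These bounds are tight up to constant factors in size, depth and bits. Choosing the size from the data does not avoid the cost. The proofs rest on a converse to the midpoint anchoring method of Eaton et al.: by a fixed point argument, every agreeing learner has a training distribution on which it imitates an ensemble, with small variance at all test inputs simultaneously.
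\end{abstract}

\section{Introduction}

Retraining a model on fresh data can change its predictions without changing its accuracy. This is known as churn \cite{churn} or predictive multiplicity \cite{marx}. Eaton, Goel, Hussing, Kearns, Roth, Sengupta and Sorrell \cite{anchoring} measure it by the disagreement $D(f_1,f_2)=\E[(f_1(x)-f_2(x))^2]$ between two uncoordinated runs, and they show that scale is a remedy. Suppose the midpoint of two models of size $n$ has size $2n$, as it does for neural networks and regression trees. Anchoring to that midpoint shows that any two $\varepsilon$-optimal models of size $n$ satisfy
\[
D(f_1,f_2)\le 4\big(R(\cF_n)-R(\cF_{2n})+\varepsilon\big),
\]
where $R(\cF_n)$ is the best error at size $n$. So for each distribution, near-optimal models have disagreement at most $\alpha$ at some size between $n$ and $n2^{O(1/\alpha)}$. Averaging independent runs \cite{bagging} reaches the same disagreement at size $O(n/\alpha)$.

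Both routes pay for agreement with a larger model, and that cost recurs with every prediction. Methods such as co-distillation \cite{anil,bhojanapalli} try to obtain the stability of an ensemble from a model of the original size. We ask whether any method can guarantee this. How large must models be for independent runs to agree? And is closure under averaging merely a convenient proof device, or is it necessary?

\subsection{Our Results}

Call a learner \emph{$\alpha$-agreeing} if two independent runs have expected disagreement at most $\alpha$ on every distribution. We ask very little of its accuracy. Labels are binary, so predicting $1/2$ always has squared error $1/4$. The learner need only beat $1/4$ by a fixed constant, and only when the benchmark class contains a nearly perfect model. Our main result is that, in the worst case,
\[
\text{model size needed for disagreement }\alpha\;=\;\Theta\Big(\frac{\text{model size needed for accuracy}}{\alpha}\Big).
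\]

\subsubsection{The Converse Anchoring Method}

For any one distribution, a learner can agree with itself by hard-coding a good model. A lower bound must therefore adapt the distribution to the learner. We do this with a fixed point. We build a training distribution that concentrates on the inputs where the learner, \emph{when trained on that same distribution}, is least accurate and most variable. The learner's average guarantees then become guarantees at every test input (Theorem~\ref{thm:anchor}).

The learner's mean prediction, which we call its \emph{anchor}, must follow a prescribed ensemble of benchmark models wherever that ensemble is nearly unanimous. Individual runs must stay close to the anchor even where the ensemble is divided. Training data no longer appear in these conditions, so what remains is a question about what small models can represent.

\subsubsection{Applications: Proper Learning, Arbitrary Architectures, Networks and Trees}

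As a warm-up, Section~\ref{sec:proper} shows that a closed class on a finite domain can be learned properly, with vanishing excess error and disagreement, if and only if it contains a midpoint-like anchor for each pair of its members. We then prove three quantitative bounds.
\begin{itemize}
\item \textbf{Arbitrary architectures} (Theorem~\ref{thm:capacity}). Let a benchmark model apply a classifier, from any class of VC dimension $n$, to one of $1/\alpha$ groups of features. Then the outputs of an $\alpha$-agreeing learner need $\Omega(n/\alpha)$ bits in any representation. The benchmark models can have as few as $n+O(\log(1/\alpha))$ bits.
\item \textbf{Neural networks} (Theorem~\ref{thm:size}). Competing with ReLU networks of $n$ nodes requires $\Omega(n/\alpha)$ nodes, at any depth and with any activation functions.
\item \textbf{Regression trees} (Theorem~\ref{thm:size}). Competing with trees of depth $n$ requires depth $\Omega(n/\alpha)$ and $2^{\Omega(n/\alpha)}$ leaves.
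\end{itemize}
It follows that no method of selecting and combining $k$ weak learners has worst-case disagreement $o(1/k)$ (Corollary~\ref{cor:boost}). The $1/k$ rate for boosting in \cite{anchoring} is thus optimal among all such methods.

\subsubsection{Choosing the Size from the Data}

Eaton et al.\ suggest training at a size where the learning curve is flat. That size depends on the distribution, so uncoordinated parties must each estimate it. Theorem~\ref{thm:adaptive} shows that in high dimension no size selection rule can guarantee both agreement and near-optimality at the selected size. On some distribution, an $\alpha$-agreeing learner is often beaten by a constant margin by a model $\Omega(1/\alpha)$ times smaller than its own.

\subsubsection{Tightness and Generalizations}

Averaging independent runs matches the bounds on bits, nodes and depth up to constant factors (Proposition~\ref{prop:avg}). That upper bound is classical, and our contribution is the lower bounds. Section~\ref{sec:losses} extends them to a family of convex losses that need not be strongly convex.

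\subsection{Interpreting the Lower Bounds}

The bounds hold for every sample size, so more data does not remove the cost. They cover any pipeline that ends in a small model, including one that trains a large ensemble and then prunes, quantizes or distills it. In this respect they resemble the law of robustness of Bubeck and Sellke \cite{bubeck}: a property beyond fitting the data forces overparameterization.

The cost comes from the lack of coordination. With a shared random seed, finite classes of classifiers can be learned properly and replicably \cite{bun}. A seed that is fixed once and for all is simply part of the algorithm, and our bounds apply to it.

These are worst-case results. They do not say that small models disagree on a typical distribution. The bounds for networks and trees assume input dimension at least $(n/\alpha)^2$. We have not optimized this dimension or the constants.

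\subsection{Additional Related Work}

\paragraph{Agreement and Ensembling.}
The lower bound in \cite{anchoring} shows that the constant $4$ is tight for stacking, and does not address other algorithms. Soloff, Barber and Willett \cite{soloff} and Barber and Samworth \cite{barber} prove stability guarantees for ensembles of arbitrary base algorithms. Caraker, Arnold and Rhoads \cite{caraker} give a Cram\'er--Rao bound on ensemble size for unbiased aggregation of feature attributions. We know of no earlier quantitative lower bound on model size that applies to all agreeing learners.

\paragraph{Obstructions to Stability.}
Xu, Caramanis and Mannor \cite{xu} show that identifying redundant features is incompatible with uniform stability. Kainen, K\r{u}rkov\'a and Vogt \cite{kainen} show that best approximation by fixed-size networks cannot be continuous. Topological arguments give lower bounds on list replicability \cite{chase,blondal}. Closest to our setting, Hopkins, Impagliazzo and Ye \cite{hopkins} use the Poincar\'e--Miranda theorem to show that approximately replicable classifiers need shared randomness. From this literature we take the use of a learner's continuity in the data distribution. For real-valued predictions agreement is possible, and we determine its cost.

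\paragraph{Pseudodeterminism and Disambiguation.}
Our fixed point produces a low-variance randomized solution to a gap majority problem, which is a real-valued relative of a pseudodeterministic algorithm. Our restriction arguments are related to the staged restrictions of Gavinsky \cite{gavinsky} and G\"o\"os et al.\ \cite{goos}. Bourneuf, Kiladjian and Thomass\'e \cite{bkt} prove that Boolean completions of Gap Hamming have unbounded VC dimension. Section~\ref{sec:capacity} needs, and proves, a quantitative statement of this kind for approximate real-valued completions. The tree bound uses an argument of O'Donnell and Servedio \cite{os}. The network bound uses Gaussians scaled on a subspace, as in Hardt and Woodruff's attack on linear sketches \cite{hw}.

\section{Preliminaries and Converse Anchoring Lemmas}

A model is a function $f:\cX\to[0,1]$. For a distribution $P$ on $\cX\times\{0,1\}$, let
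\[
\MSE_P(f)=\E_P(f(x)-y)^2,\quad R_P(\cF)=\inf_{f\in\cF}\MSE_P(f),\quad D_P(f_1,f_2)=\E_P(f_1(x)-f_2(x))^2.
\]
Restricting to binary labels only strengthens the lower bounds. For a distribution $\nu$ on $\cX$, write $\nu(f)=\E_\nu f$ and $\|f\|_\nu^2=\nu(f^2)$. Let $\nu\otimes y$ be the distribution with marginal $\nu$ and constant label $y$.

A learner $A$ maps an i.i.d.\ sample of some fixed finite size, together with private randomness, to a model. We write $A(P)$ for the resulting random model and assume that all random objects are measurable. For a random model $g$, its \emph{anchor} is $\bar g(x)=\E g(x)$, and its variance under $\nu$ is
\[
V_\nu(g)=\E\|g-\bar g\|_\nu^2=\tfrac12\E\|g-g'\|_\nu^2,
\]
where $g'$ is an independent copy of $g$.

Fix $\gamma\in(0,1/20]$ throughout, and let $\alpha\in(0,1]$. The positive constants $c,c_0,c_1,\alpha_0,n_0$ and the constants in asymptotic notation depend only on $\gamma$.

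\begin{definition}[Agreement and weak learning]
A learner $A$ is \emph{$\alpha$-agreeing} if, for every $P$, independent copies $g,g'$ of $A(P)$ satisfy $\E D_P(g,g')\le\alpha$. It \emph{$\gamma$-learns} $\cF$ if $\E\,\MSE_P(A(P))\le\frac14-\gamma$ for every $P$ with $R_P(\cF)\le\gamma$.
\end{definition}

Any agnostic learner with expected excess error at most $\frac14-2\gamma$ is a $\gamma$-learner. We first record the upper bound that we will match.

\begin{proposition}[Averaging]\label{prop:avg}
The average of $k=\lceil 1/(2\alpha)\rceil$ runs of a learner on independent samples is $\alpha$-agreeing. Its expected error is at most that of one run.
\end{proposition}
\begin{proof}
The average has variance at most $1/(4k)$ at each input, so its expected disagreement is at most $1/(2k)$. The error bound is Jensen's inequality.
\end{proof}

The lower bounds start from a standard consequence of Brouwer's theorem \cite{hs}. Let $\Delta_I$ denote the probability simplex on a finite set $I$.

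\begin{lemma}[Equilibrium weights]\label{lem:eq}
Let $u:\Delta_I\times\Delta_J\to\R^I$ and $u':\Delta_I\times\Delta_J\to\R^J$ be continuous. There is a pair $(w,w')$ such that $w$ is supported on the largest coordinates of $u(w,w')$ and $w'$ is supported on the largest coordinates of $u'(w,w')$.
\end{lemma}
\begin{proof}
Map $(w,w')$ to the Euclidean projections of $w+u$ and $w'+u'$ onto their simplices. This map is continuous, so it has a fixed point. At that point $\langle u,z-w\rangle\le0$ for all $z\in\Delta_I$, which means $\langle u,w\rangle=\max_i u_i$. The same holds for $w'$.
\end{proof}

We will let $(w,w')$ be the mixture weights of the training distribution. The expectation of any bounded function of one or two runs of the learner is a polynomial in these weights, so continuity is automatic.

\begin{definition}[Tests]
A \emph{test} is a triple $\cT=(\cN,\cN^0,\cN^1)$. Here $\cN$ is a set of distributions on $\cX$ that is totally bounded in total variation, and $\cN^0,\cN^1\subseteq\cN$ are nonempty.

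The test is \emph{easy for $\cF$} if some finite convex combination $e$ of members of $\cF$ satisfies $|\nu(e)-y|\le\gamma/2$ for all $y\in\{0,1\}$ and $\nu\in\cN^y$.

A random model $g$ \emph{passes with margin $\beta$ and variance $v$} if
\[
|\nu(\bar g)-y|\le\tfrac12-\beta\ \text{ for all }y\in\{0,1\},\ \nu\in\cN^y,
\qquad\text{and}\qquad
V_\nu(g)\le v\ \text{ for all }\nu\in\cN.
\]
\end{definition}

A random member of the ensemble $e$ already has a large margin. The difficult requirement is small variance on all of $\cN$, including the places where the members of $e$ disagree. Every agreeing learner must meet it.

\begin{theorem}[Converse anchoring]\label{thm:anchor}
Suppose $A$ is $\alpha$-agreeing and $\gamma$-learns $\cF$. For every test that is easy for $\cF$, there is a distribution $P$ such that $A(P)$ passes the test with margin $\gamma/4$ and variance $2\alpha/\gamma$.
\end{theorem}
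\begin{proof}
Let $\eta=\min\{\gamma/8,\alpha/\gamma\}$. Choose a finite $\eta$-net in total variation inside each of $\cN,\cN^0,\cN^1$. Let $I$ be the set of pairs $(\nu,y)$ with $\nu$ in the net of $\cN^y$, and let $J$ be the net of $\cN$. For $(w,w')\in\Delta_I\times\Delta_J$, define
\begin{equation}\label{eq:mix}
P=\Big(1-\frac\gamma2\Big)\sum_{(\nu,y)\in I}w_{\nu,y}\,(\nu\otimes y)+\frac\gamma2\sum_{\nu\in J}w'_\nu\,(\nu\otimes0),
\qquad g=A(P).
\end{equation}
Since $(f-y)^2\le|f-y|$, a random member $f$ of the ensemble $e$ has expected error at most $\gamma/2$ on each component of the first sum. Hence $R_P(\cF)\le\gamma$ for all weights.

Apply Lemma~\ref{lem:eq} with $u_{\nu,y}=\E\,\MSE_{\nu\otimes y}(g)$ and $u'_\nu=V_\nu(g)$. At the resulting weights each maximum equals the corresponding weighted average. The two assumptions on $A$ therefore give
\[
\max_I u\le\frac{1/4-\gamma}{1-\gamma/2}\le\frac14-\frac\gamma2,
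\qquad
\max_J u'\le\frac{\alpha/2}{\gamma/2}=\frac\alpha\gamma.
\]
By Jensen's inequality, $(\nu(\bar g)-y)^2\le\frac14-\frac\gamma2\le(\frac12-\frac\gamma2)^2$ for $(\nu,y)\in I$. Both $\bar g$ and $x\mapsto\Var\, g(x)$ take values in $[0,1]$. So passing from the nets to the full sets changes the margin and the variance by at most $\eta$.
\end{proof}

\section{Warmup Application: Proper Learning}\label{sec:proper}

We first ask when agreement requires no enlargement of the class. The answer is a form of midpoint closure, namely that the loss is convexlike on the class in the sense of Fan \cite{fan}.

\begin{theorem}[Anchors are necessary and sufficient]
Let $\cX$ be finite and let $\cF\subseteq[0,1]^\cX$ be closed and nonempty. The following are equivalent.
\begin{enumerate}
\item For all $\varepsilon,\alpha>0$, some $\alpha$-agreeing learner with outputs in $\cF$ has $\E\,\MSE_P(A(P))\le R_P(\cF)+\varepsilon$ for every $P$.
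\item For all $f_1,f_2\in\cF$ there is $f\in\cF$ such that
\[
(f(x)-y)^2\le\tfrac12(f_1(x)-y)^2+\tfrac12(f_2(x)-y)^2\qquad\text{for all }x\in\cX,\ y\in\{0,1\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1), fix $f_1,f_2$, and let $b(x,y)\in[0,1]$ be the right side in (2). Apply Lemma~\ref{lem:eq} with $I=\cX\times\{0,1\}$, a singleton $J$, $g=A(w)$, and
\[
u_{x,y}=\E(g(x)-y)^2-b(x,y)+\alpha^{-1/2}\,\Var\, g(x).
\]
The $w$-average of $u$ is at most $\varepsilon+\sqrt\alpha$, so at equilibrium every coordinate obeys this bound. Thus for all $x,y$,
\[
(\bar g(x)-y)^2\le b(x,y)+\varepsilon+\sqrt\alpha,\qquad \Var\, g(x)\le\sqrt\alpha\,(1+\varepsilon+\sqrt\alpha).
\]
As $\varepsilon,\alpha\to0$, the second inequality shows that the distance from $\bar g$ to $\cF$ tends to $0$. Any limit point of the anchors $\bar g$ satisfies (2).

Assume (2). Let $Q$ have full support, and suppose $f_1$ and $f_2$ both minimize $\MSE_Q$ over $\cF$. Then the inequality in (2) is an equality at every $(x,y)$. Subtracting the cases $y=0$ and $y=1$ gives $f=\frac12(f_1+f_2)$, and the case $y=0$ then gives $f_1=f_2$. So the minimizer $T(Q)$ is unique, and by compactness of $\cF$ it is continuous in $Q$.

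Let $P^\eta$ be the mixture of $P$ with weight $\eta$ on the uniform distribution. The map $P\mapsto T(P^\eta)$ is uniformly continuous, and $T(P^\eta)$ has excess error at most $\eta/(1-\eta)$ under $P$. Take $\eta$ small and apply this map to the empirical distribution of a large sample. That distribution converges to $P$ in probability, uniformly in $P$, which gives (1).
\end{proof}

\section{Arbitrary Architectures}\label{sec:capacity}

We now bound how much the class must grow, without assuming anything about how models are represented. Let $\capa_\tau(\cG)$ be the supremum, over finitely supported $\nu$, of $\log_2$ of the number of $\|\cdot\|_\nu$-balls of radius $\tau$ needed to cover $\cG$. If the models in $\cG$ are described by $s$-bit strings, then $\capa_\tau(\cG)\le s$.

Let $\cH$ be a class of models on a set $Z$ that realizes all $2^n$ binary patterns on some $n$ points. We identify these points with $[n]$. The benchmark class on $\cX=Z^K$ is
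\[
\cH^{(K)}=\{x\mapsto h(x_j):\ h\in\cH,\ j\in[K]\}.
\]
Each table $T\in\{0,1\}^{K\times n}$ gives an ensemble of benchmark models that equals $e_T(x)=\frac1K\sum_jT_j(x_j)$ on $[n]^K$. We will show that an anchor for this ensemble reveals $\Omega(nK)$ bits about $T$.

A \emph{restriction} $\rho\in([n]\cup\{*\})^K$ fixes some coordinates and leaves the others free. Let $\nu_\rho$ be uniform on its completions, and let $\emptyset$ be the restriction that fixes nothing. For a free coordinate $j$ and $i\in[n]$, set
\[
f^{\rho,j}(i)=\nu_\rho(f\mid x_j=i)-\nu_\rho(f).
\]
The functions $x\mapsto f^{\rho,j}(x_j)$ are projections of $f$ onto mutually orthogonal subspaces, so
\begin{equation}\label{eq:bessel}
\sum_{j\text{ free}}\frac1n\sum_{i=1}^n f^{\rho,j}(i)^2\le\|f\|_{\nu_\rho}^2.
\end{equation}

\begin{lemma}[A restriction that exposes the table]\label{lem:expose}
Let $0<\beta\le\frac12$. Suppose $\Phi:[n]^K\to[0,1]$ satisfies $\nu_\emptyset(\Phi)\le\frac12$, and $\Phi(x)\ge\frac12+\beta$ whenever $e_T(x)\ge1-\beta$. Then there is a restriction $\rho$ with at least $\beta K/2$ free coordinates such that, for every free $j$ and every $i$,
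\[
\Phi^{\rho,j}(i)\ge\frac{\beta}{2K}\ \text{ if }T_j(i)=1,
\qquad
\Phi^{\rho,j}(i)\ge-\frac{2}{\beta K}\ \text{ if }T_j(i)=0.
\]
\end{lemma}
\begin{proof}
Let $k_b(\rho)$ count the fixed coordinates with $T_j(\rho_j)=b$. Choose $\rho$ to minimize
\[
\Psi(\rho)=\nu_\rho(\Phi)-\frac{\beta}{2K}\,k_1(\rho)+\frac{2}{\beta K}\,k_0(\rho).
\]
Since $\Psi(\rho)\le\Psi(\emptyset)\le\frac12$, we have $\nu_\rho(\Phi)+\frac{2}{\beta K}k_0(\rho)\le\frac12+\frac\beta2$. This gives $k_0(\rho)\le\beta K/2$. It also gives $k_1(\rho)<(1-\beta)K$, because otherwise $\Phi\ge\frac12+\beta$ on every completion. So at least $\beta K/2$ coordinates are free. Finally, fixing a free coordinate $j$ to the value $i$ cannot decrease $\Psi$, and this is the stated pair of inequalities.
\end{proof}

There are only $(n+1)^K$ restrictions, against $2^{nK}$ tables. So most of the information exposed by the lemma must be stored in the model.

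\begin{theorem}[Agreement lower bound for any architecture]\label{thm:capacity}
Let $n\ge n_0$ and $\alpha\le\alpha_0$. If an $\alpha$-agreeing learner with outputs in $\cG$ $\gamma$-learns $\cH^{(K)}$, then
\[
\capa_{\sqrt\alpha}(\cG)\ \ge\ c\,n\min\{K,1/\alpha\}.
\]
\end{theorem}
\begin{proof}
Let $\beta=\gamma/4$, $\kappa=\beta^3/72$ and $v=2\alpha/\gamma$. By holding surplus coordinates constant, we may assume
\begin{equation}\label{eq:K}
K\le\frac{\kappa\beta^2}{128\,v}.
\end{equation}
The right side is $\Theta(1/\alpha)$, and it is at least $1$ when $\alpha\le\alpha_0$. Write $s=\capa_{\sqrt\alpha}(\cG)$, which we may assume is finite. For each $\rho$, fix a $\sqrt\alpha$-cover $C_\rho$ of $\cG$ in $\|\cdot\|_{\nu_\rho}$ with at most $2^s$ centers.

For a table $T$, let $\cN$ consist of all point masses on $[n]^K$, and let $\cN^y$ consist of those at points with $|e_T(x)-y|\le\beta$. Call $T$ \emph{balanced} if each row has at least $n/3$ zeros and at least $n/3$ ones. For balanced $T$ these sets form a test that is easy for $\cH^{(K)}$. Theorem~\ref{thm:anchor} gives an anchor $\Phi_T$ with margin $\beta$. The variance bound holds at every point, so for every $\rho$ some member of $\cG$ is within $\sqrt v$ of $\Phi_T$ in $\|\cdot\|_{\nu_\rho}$.

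Consider a balanced $T$ with $\nu_\emptyset(\Phi_T)\le\frac12$, and take $\rho$ from Lemma~\ref{lem:expose}. For a free $j$, the values $\Phi_T^{\rho,j}(i)$ sum to zero. The positive values sum to at least $\frac n3\cdot\frac\beta{2K}$, and each negative value is at least $-\frac2{\beta K}$. So at least $\beta^2n/12$ of the values are negative. Over all free rows, at least $3\kappa nK$ cells $(j,i)$ have a negative value.

Choose $h\in C_\rho$ with $\|h-\Phi_T\|_{\nu_\rho}\le\sqrt\alpha+\sqrt v\le2\sqrt v$. By \eqref{eq:bessel} and \eqref{eq:K}, the number of cells at which $h^{\rho,j}(i)$ and $\Phi_T^{\rho,j}(i)$ differ by at least $\beta/(4K)$ is at most
\[
4vn\,(4K/\beta)^2\le\kappa nK/2.
\]
Call these cells exceptional, and define
\[
B(\rho,h)=\{(j,i):\ j\text{ free},\ h^{\rho,j}(i)<\beta/(4K)\}.
\]
This set contains every negative cell that is not exceptional, so $|B(\rho,h)|\ge2\kappa nK$. Every cell in it with $T_j(i)=1$ is exceptional. So $T$ equals $1$ on at most a quarter of $B(\rho,h)$.

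We now count tables. For a fixed set $B$ of at least $2\kappa nK$ cells, Hoeffding's inequality shows that at most an $e^{-\kappa nK/4}$ fraction of all tables equal $1$ on at most a quarter of $B$. There are at most $(n+1)^K2^s$ pairs $(\rho,h)$. Balanced tables with $\nu_\emptyset(\Phi_T)>\frac12$ are counted in the same way, using $1-T$, $1-\Phi_T$ and $1-h$. By Chebyshev's inequality a random row is balanced with probability at least $\frac12$ when $n\ge18$. Therefore
\[
2^{-K}\le2\,(n+1)^K\,2^s\,e^{-\kappa nK/4}.
\]
For $n\ge n_0$ this gives $s\ge\kappa nK/8$.
\end{proof}

To see that the bound is tight, take $Z=[n]$, $\cH=\{0,1\}^n$ and $K=\lceil1/\alpha\rceil\le2^n$. Empirical risk minimization learns $\cH^{(K)}$ with models of at most $2n$ bits. Proposition~\ref{prop:avg} achieves agreement with $O(n/\alpha)$ bits, and the theorem shows that $\Omega(n/\alpha)$ are needed.

The theorem also covers real-valued parameters. A class of pseudo-dimension $d\ge1$ has $\capa_\tau=O(d\log(2/\tau))$ for $\tau\le1$ \cite{haussler}. So in this example the learner's output class must have pseudo-dimension $\Omega\big(n/(\alpha\log(1/\alpha))\big)$.

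\section{Neural Networks and Regression Trees}\label{sec:size}

We turn to the two hierarchies studied in \cite{anchoring}, on $\cX=\R^p$. The class $\NN_n$ consists of the $[0,1]$-valued functions computed by feed-forward networks with at most $n$ ReLU nodes and an affine output node. Any depth and any skip connections are allowed. The class $\Tree_n$ consists of axis-aligned trees of depth at most $n$ with leaf values in $[0,1]$. We write $\cF_n$ for either class.

For each integer $n$ with $n_0\le n\le\sqrt p$, we construct a test $\cT_n=(\cN,\cN_n^0,\cN_n^1)$. The set $\cN$ does not depend on $n$, and $\cN_n^y\subseteq\cN_{n+1}^y$. We prove two properties.
\begin{itemize}
\item[(E)] The test $\cT_n$ is easy for $\cF_n$.
\item[(H)] Let $1\le s\le\sqrt p$. If a random model of size at most $s$ passes $\cT_n$ with margin $\beta:=\gamma/8$ and variance $v$, then $sv\ge c_0n$.
\end{itemize}
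In both cases the test asks the model to detect a shift of order $1/\sqrt n$ in a parameter of the input distribution. Property (H) is a Cram\'er--Rao bound. The difficulty is that $v$ only measures variation between runs at the same input. We must find a distribution on which the runs cannot share their estimation errors.

\subsection{Application to Neural Networks}

Let $\Pi_U$ be the orthogonal projection onto a subspace $U\subseteq\R^p$. For $t\in[1,2]$, let $\nu_{U,t}$ be the law of $(t\Pi_U+\Pi_{U^\perp})\xi$, where $\xi\sim N(0,I)$. Let $\cN$ be the set of all these distributions, which is compact in total variation. With $\delta=60/\sqrt{\gamma n}$, which is at most $1$ for $n\ge n_0$, set
\[
\cN_n^0=\{N(0,I)\},\qquad \cN_n^1=\{\nu_{U,t}:\ \codim U\le\gamma p/8,\ \ 1+\delta\le t\le2\}.
\]

\begin{lemma}[Small networks detect the scale]
These tests satisfy (E) for $\NN_n$.
\end{lemma}
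\begin{proof}
Let $k=\lfloor n/2\rfloor-1\ge n/3$, and let $I$ be a uniformly random $k$-subset of $[p]$. Put $Y=\frac1k\sum_{i\in I}|x_i|$ and $\mu=\sqrt{2/\pi}$. Let $f_I$ equal $0$ when $Y\le\mu(1+\delta/6)$, equal $1$ when $Y\ge\mu(1+\delta/3)$, and be linear in $Y$ between these values. It uses $2k+2\le n$ nodes.

For fixed $I$, the statistic $Y$ is a $2/\sqrt k$-Lipschitz function of $\xi$. By the Gaussian Poincar\'e inequality its variance is at most $4/k$. So it deviates from its mean by more than $\mu\delta/6$ with probability at most $72\pi/(k\delta^2)\le\gamma/4$.

Under $N(0,I)$ the mean of $Y$ is $\mu$. Under $\nu_{U,t}\in\cN_n^1$, let $\ell_i=(\Pi_{U^\perp})_{ii}$. The standard deviation of $x_i$ is $\sqrt{t^2(1-\ell_i)+\ell_i}$, which is at least $1+\delta(1-\ell_i)$ by concavity. Since $\sum_i\ell_i\le\gamma p/8$, the average of $\ell_i$ over $I$ exceeds $\frac12$ with probability at most $\gamma/4$. Otherwise the mean of $Y$ is at least $\mu(1+\delta/2)$. Hence $e=\E_If_I$ is within $\gamma/2$ of the label in expectation, in both cases.
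\end{proof}

For (H), we put the signal outside the directions that the learner commonly uses.

\begin{lemma}[Variance bound for networks]\label{lem:nn}
These tests satisfy (H) for networks with at most $s$ nodes, with any activation functions.
\end{lemma}
\begin{proof}
Each node, including the output node, receives the input through one linear form. So the random model $g$ depends only on $\Pi_Wx$, for a random subspace $W$ of dimension at most $r:=s+1\le2\sqrt p$.

The matrix $\E\Pi_W$ has trace at most $r$. Let $\tau=8r/(\gamma p)$, and let $U$ be the span of its eigenvectors with eigenvalue at most $\tau$. Then $\codim U\le\gamma p/8$. Write $\nu_t=\nu_{U,t}$, $M=t\Pi_U+\Pi_{U^\perp}$ and $x=M\xi$. For a subspace $L\subseteq U$, define
\[
S_L=\|\Pi_L\xi\|^2-\dim L,
\]
which has mean $0$ and variance $2\dim L$. Differentiating the Gaussian density gives
\[
\frac{d}{dt}\nu_t(\bar g)=\frac1t\,\E\,\nu_t(gS_U).
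\]
Fix a realization of $g$ and let $L=\Pi_UW$, so that $\dim L\le r$. Since $W\subseteq L\oplus U^\perp$, the value $g(x)$ is independent of the component of $\xi$ in $U\cap L^\perp$. Hence
\begin{equation}\label{eq:score}
\nu_t(gS_U)=\nu_t(gS_L)\le\sqrt{2r}\,\|g-\bar g\|_{\nu_t}+\nu_t(\bar gS_L).
\end{equation}

To bound the last term, let $g'$ be an independent copy of $g$, with subspace $W'$. It depends on $\xi$ only through $\Pi\xi$, where $\Pi$ is the projection onto $MW'$. We have
\[
\E[S_L\mid\Pi\xi]=\|\Pi_L\Pi\xi\|^2-\tr(\Pi_L\Pi).
\]
Since $0\le g'\le1$, it follows that $\nu_t(g'S_L)\le\E_\xi\|\Pi_L\Pi\xi\|^2=\tr(\Pi_L\Pi)$. If the columns of $B$ are an orthonormal basis of $W'$, then $M^2\succeq I$ gives
\[
\Pi=MB(B^\top M^2B)^{-1}B^\top M\preceq M\Pi_{W'}M.
\]
Thus $\tr(\Pi_L\Pi)\le t^2\tr(\Pi_L\Pi_{W'})$. Averaging over $g'$ and using $L\subseteq U$, we get
\[
\nu_t(\bar gS_L)\le4\tr(\Pi_L\,\E\Pi_W)\le4r\tau\le128/\gamma.
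\]

Averaging \eqref{eq:score} over $g$ now gives $\frac{d}{dt}\nu_t(\bar g)\le\sqrt{2rv}+128/\gamma$. The margin condition forces $\nu_t(\bar g)$ to rise by at least $2\beta$ between $t=1$ and $t=1+\delta$. So
\[
2\beta\le\delta\big(\sqrt{2rv}+128/\gamma\big).
\]
For $n\ge n_0$ we have $128\delta/\gamma\le\beta$, and hence $2sv\ge rv\ge\beta^2/(2\delta^2)=\Omega(n)$.
\end{proof}

\subsection{Application to Regression Trees}

Let $\cN$ be the set of point masses on $\{-1,1\}^p$, and now let $\delta=\sqrt{2\ln(2/\gamma)/n}$. Let $\cN_n^1$ consist of the points with $\sum_ix_i\ge\delta p$, and $\cN_n^0$ of those with $\sum_ix_i\le-\delta p$. At each such point, a majority vote over $n$ independently sampled coordinates errs with probability at most $e^{-n\delta^2/2}=\gamma/2$. This proves (E).

A tree reads different coordinates on different inputs, so there may be no fixed set of coordinates to avoid. We use an extremal restriction instead.

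\begin{lemma}[Variance bound for trees]\label{lem:tree}
These tests satisfy (H) for trees with at most $2^s$ leaves, and in particular for trees of depth at most $s$.
\end{lemma}
\begin{proof}
Replacing $g(x)$ by $1-g(-x)$ if necessary, assume that the mean of $\bar g$ on the cube is at most $\frac12$. For $\rho\in\{-1,1,*\}^p$, let $|\rho|$ be the number of fixed coordinates and $\Sigma_\rho$ their sum. Let $\nu_\rho$ be uniform on the completions, and put $m_\rho=\nu_\rho(\bar g)$. The function $\phi(z)=3z-z^2$ is nonnegative on $[0,1]$, with derivative in $[1,3]$. Set $a=\beta/(8\delta p)$ and choose $\rho$ to minimize
\[
\Psi(\rho)=\phi(m_\rho)-a\min\{\Sigma_\rho,2\delta p\}+\frac a2|\rho|.
\]
Since $n\ge n_0$ and $p\ge n^2$, we may assume that $\delta$ is sufficiently small and $\delta^2p$ is sufficiently large in terms of $\gamma$.

\emph{The anchor responds to every free coordinate.} Comparing with the empty restriction gives
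\[
\phi(m_\rho)+\frac a2|\rho|\le\phi(\tfrac12)+\frac\beta4\le\frac32.
\]
Hence $m_\rho\le\frac12+\frac\beta4$ and $|\rho|\le3/a=24\delta p/\beta\le p/2$. If $\Sigma_\rho\ge\frac32\delta p$, a random completion would lie in $\cN_n^1$ except with probability $e^{-\delta^2p/8}\le\beta/2$. That would give $m_\rho\ge\frac12+\frac\beta2$, a contradiction. So $\Sigma_\rho+1\le2\delta p$.

Fixing a free coordinate $i$ to $+1$ therefore lowers the last two terms of $\Psi$ by $a/2$ in total. By minimality it raises $\phi(m_\rho)$ by at least $a/2$, and so it raises $m_\rho$ by at least $a/6$. The increase in $m_\rho$ equals $\nu_\rho(\bar gx_i)$. Summing over the free coordinates,
\begin{equation}\label{eq:slope}
\sum_{i\text{ free}}\nu_\rho(\bar gx_i)\ge\frac{ap}{12}=\frac{\beta}{96\,\delta}.
\end{equation}

\emph{The anchor is nearly constant.} Fix a realization of $g$. Restrict it by $\rho$ and prune it so that every internal node queries a new free coordinate. Let $\lambda$ be the leaf reached by $x\sim\nu_\rho$, viewed as a restriction extending $\rho$. A leaf of depth $d$ has probability $2^{-d}$. So the expected depth equals the entropy of $\lambda$ in bits, which is at most $s$.

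We have $\E_\lambda m_\lambda=m_\rho$, and hence $\E_\lambda\phi(m_\lambda)=\phi(m_\rho)-\Var_\lambda(m_\lambda)$. Each newly fixed coordinate raises the last two terms of $\Psi$ by at most $3a/2$. Since $\E_\lambda\Psi(\lambda)\ge\Psi(\rho)$, we get $\Var_\lambda(m_\lambda)\le\frac32as$. The tree is constant on each leaf, so the law of total variance gives
\[
\|\bar g-m_\rho\|_{\nu_\rho}^2\le\tfrac32as+\|\bar g-g\|_{\nu_\rho}^2.
\]
The last term has expectation at most $v$ over $g$. Therefore
\begin{equation}\label{eq:flat}
\E\|g-m_\rho\|_{\nu_\rho}^2=V_{\nu_\rho}(g)+\|\bar g-m_\rho\|_{\nu_\rho}^2\le\tfrac32as+2v.
\end{equation}

\emph{Combining the two estimates.} We use the argument of \cite{os}. For a fixed tree $g$, let $S$ be the sum of the free coordinates queried on the way to $\lambda$. This is a stopped simple random walk, so $\nu_\rho(S^2)$ equals the expected depth and is at most $s$. Unqueried free coordinates have mean zero given $\lambda$. Thus
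\[
\sum_{i\text{ free}}\nu_\rho(gx_i)=\nu_\rho\big((g-m_\rho)S\big)\le\sqrt s\,\|g-m_\rho\|_{\nu_\rho}.
\]
Average over $g$, and use \eqref{eq:slope}, \eqref{eq:flat} and $s^2\le p$:
\[
\Big(\frac{\beta}{96\,\delta}\Big)^2\le\tfrac32as^2+2sv\le\frac{3\beta}{16\,\delta}+2sv.
\]
For small $\delta$, the term $3\beta/(16\delta)$ is at most half of the left side. Hence $sv\ge\beta^2/(192\,\delta)^2=\Omega(n)$.
\end{proof}

\subsection{The Size Needed for Agreement}

We can now combine these lemmas with converse anchoring.

\begin{theorem}[Agreement lower bound for networks and trees]\label{thm:size}
Let $\cF_n$ be $\NN_n$ or $\Tree_n$, with $n\ge n_0$ and $p\ge(n/\alpha)^2$. If an $\alpha$-agreeing learner with outputs in $\cF_s$, $s\ge1$, $\gamma$-learns $\cF_n$, then
\[
s\ \ge\ c\,n/\alpha.
\]
The same bound holds if the output networks have arbitrary activation functions, or if the output trees have arbitrary depth and at most $2^s$ leaves.

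Conversely, for every $\varepsilon>0$, some $\alpha$-agreeing learner with outputs of size $n\lceil1/(2\alpha)\rceil$ has expected error at most $R_P(\cF_n)+\varepsilon$ for every $P$.
\end{theorem}
\begin{proof}
If $s>\sqrt p$, then $s>n/\alpha$. Otherwise, (E) and Theorem~\ref{thm:anchor} give a random output that passes $\cT_n$ with margin $\gamma/4$ and variance $2\alpha/\gamma$. Lemma~\ref{lem:nn} or Lemma~\ref{lem:tree} then gives $2s\alpha/\gamma\ge c_0n$.

For the converse, $\cF_n$ has finite pseudo-dimension, so approximate empirical risk minimization on a large enough sample has expected excess error at most $\varepsilon$. Apply Proposition~\ref{prop:avg}. An average of $k$ members of $\cF_n$ lies in $\cF_{kn}$, by placing networks side by side or grafting trees as in \cite{anchoring}.
\end{proof}

\begin{corollary}[Stacking and boosting]\label{cor:boost}
Let $p\ge(n_0/\alpha)^2$. Suppose each output of an $\alpha$-agreeing learner is an arbitrary function of the predictions of $k\ge1$ trees of depth $n_0$. If the learner $\gamma$-learns $\Tree_{n_0}$, then $k\ge c/\alpha$.
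\end{corollary}
\begin{proof}
Every such output lies in $\Tree_{kn_0}$. Apply Theorem~\ref{thm:size}.
\end{proof}

\section{Choosing the Model Size from the Data}\label{sec:adaptive}

A learner might hope to use a large model only when the extra size also buys accuracy. We now rule this out by including the learner's choice of size in the fixed point. The size of an output, meaning its number of nodes or its depth, is an integer that may depend on the sample. We assume only that it is at most $\sqrt p$. This holds in high enough dimension for any procedure with a dimension-free size bound, such as $n_02^{O(1/\alpha)}$.

\begin{theorem}[Agreeing learners are sometimes oversized]\label{thm:adaptive}
Let $\cF_n$ be $\NN_n$ or $\Tree_n$, with $p\ge n_0^2$ and $\alpha\le\alpha_0$. Suppose $A$ is $\alpha$-agreeing, $\gamma$-learns $\cF_{n_0}$, and outputs models of size at most $\sqrt p$. Then there are a distribution $P$ and an integer $n\ge n_0$ with $R_P(\cF_n)\le\gamma$ such that, with probability at least $\frac14$, the output $g=A(P)$ satisfies both
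\[
\mathrm{size}(g)\ge c\,n/\alpha\qquad\text{and}\qquad\MSE_P(g)\ge\tfrac14-2\gamma.
\]
\end{theorem}
\begin{proof}
Let $n_1=\lfloor\sqrt p\rfloor$ and $s_n=c_1n/\alpha$, where $c_1=c_0\gamma/5$. By (H), for $n_0\le n\le n_1$, no random model of size at most $\min\{s_n,\sqrt p\}$ passes $\cT_n$ with margin $\gamma/8$ and variance $4\alpha/\gamma$.

Choose nets as in the proof of Theorem~\ref{thm:anchor}. Let $I$ now consist of triples $(n,\nu,y)$, with $n_0\le n\le n_1$ and $\nu$ in the net of $\cN_n^y$. Define $P$ and $g$ by \eqref{eq:mix}, where the triple $(n,\nu,y)$ contributes $\nu\otimes y$. Put
\[
\pi_n=\Pr[\mathrm{size}(g)>s_n],\qquad
\theta_{n_0}=1,\qquad
\theta_n=\min\{1,\max\{0,6\pi_{n-1}-2\}\}\ \text{ for }n>n_0.
\]
These quantities are continuous in the weights. Apply Lemma~\ref{lem:eq} with
\[
u_{n,\nu,y}=\theta_n\,\E\,\MSE_{\nu\otimes y}(g),\qquad u'_\nu=V_\nu(g).
\]
As before, agreement gives $V_\nu(g)\le2\alpha/\gamma$ for every $\nu\in\cN$.

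We claim that $\max_Iu>\frac14-\frac\gamma2$. For $\alpha\le c_1$ we have $\pi_{n_1}=0$, so there is a least index $k$ with $\pi_k<\frac12$. For this index $\theta_k=1$. If the claim fails, the last step in the proof of Theorem~\ref{thm:anchor} shows that $g$ passes $\cT_k$ with margin $\gamma/4$. Let $g^\circ$ be $g$ conditioned on having size at most $s_k$, an event of probability more than $\frac12$. Then $\E\|g^\circ-\bar g\|_\nu^2\le4\alpha/\gamma$ for all $\nu\in\cN$. So $g^\circ$ has variance at most $4\alpha/\gamma$, and its anchor is within $\sqrt{4\alpha/\gamma}\le\gamma/8$ of $\bar g$ in every $\|\cdot\|_\nu$. Thus $g^\circ$ passes $\cT_k$ with margin $\gamma/8$, contrary to the choice of $s_k$. This proves the claim.

Every triple in the support of $w$ therefore has $\theta_n>0$ and expected error above $\frac14-\frac\gamma2$. Hence
\[
\E\,\MSE_P(g)>\big(1-\tfrac\gamma2\big)\big(\tfrac14-\tfrac\gamma2\big)>\tfrac14-\gamma.
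\]
Let $n$ be the largest index in the support. The tests are nested, so (E) gives $R_P(\cF_n)\le\gamma$ as in Theorem~\ref{thm:anchor}. Since $A$ $\gamma$-learns $\cF_{n_0}$, we must have $n>n_0$. Then $\theta_n>0$ means that, with probability more than $\frac13$, the size of $g$ exceeds $s_{n-1}\ge c_1n/(2\alpha)$.

Finally, $|\MSE_P(g)-\MSE_P(g')|^2\le4D_P(g,g')$, so $\MSE_P(g)$ has variance at most $2\alpha$. It falls below $\frac14-2\gamma$ with probability at most $2\alpha/\gamma^2\le\frac1{12}$. A union bound completes the proof.
\end{proof}

For $\alpha\le c$, the event in the theorem makes $g$ worse than the best model of its own size by at least $\frac14-3\gamma\ge\frac1{10}$. This is consistent with \cite{anchoring}: each distribution has a size at which near-optimal models agree, but uncoordinated learners cannot always settle on such a size.

\section{Generalization to Other Convex Losses}\label{sec:losses}

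Let $\ell:\{0,1\}\times[0,1]\to[0,1]$ be convex in the prediction, with $\ell(y,y)=0$ and $\ell(0,\frac12)=\ell(1,\frac12)=\ell_0$. Examples include absolute loss and every power $|z-y|^q$ with $q\ge1$. Say that a learner $\gamma$-learns $\cF$ \emph{under $\ell$} if its expected loss is at most $\ell_0-\gamma$ whenever the optimal loss in $\cF$ is at most $\gamma$. Disagreement is defined as before.

\begin{theorem}[Converse anchoring for convex losses]
Theorem~\ref{thm:anchor} holds for learners that $\gamma$-learn $\cF$ under $\ell$. So do the lower bounds in Theorems~\ref{thm:capacity} and~\ref{thm:size} and Corollary~\ref{cor:boost}.
\end{theorem}
\begin{proof}
Convexity gives $\ell(y,z)\le|z-y|$. Hence $\ell_0\le\frac12$, and every mixture \eqref{eq:mix} has optimal loss at most $\gamma$. Use expected loss for the payoffs $u$. At equilibrium, Jensen's inequality gives, for $(\nu,y)\in I$,
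\[
\ell(y,\nu(\bar g))\le\frac{\ell_0-\gamma}{1-\gamma/2}\le\ell_0-\frac{3\gamma}4.
\]
As a function of $|z-y|$, the loss is convex, nondecreasing and bounded by $1$, so its slope on $[0,\frac12]$ is at most $2$. Thus $|\nu(\bar g)-y|\le\frac12-\frac{3\gamma}8$. Passing from the nets to the full sets leaves margin $\gamma/4$, and the variance bound is unchanged. The three lower bounds use the accuracy assumption only through Theorem~\ref{thm:anchor}.
\end{proof}

\end{document}
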